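# Backtracking in binarized neural network verification: Cut families, extended formulations, and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far valid inequalities and reformulation can shrink the branch-and-bound tree when a binarized neural network is verified over binary inputs. For every large $k$, we give a ternary-weight network with $k$ neurons and $k^{O(1)}$ inputs that has the following property. Take any mixed-integer formulation that is chosen before the input region and has polynomially many binary variables and at most $k^{ck}$ inequalities, where $c>0$ is an absolute constant. Auxiliary variables and real coefficients are otherwise unrestricted. Then there is a subcube of inputs on which the network is constant, but every proof of this by branching on binary variables has $k^{\Omega(k)}$ leaves. For this network both exponents are optimal up to constant factors: the big-M formulation admits trees with $k^{O(k)}$ leaves, and a formulation with $k^{O(k)}$ inequalities needs no branching. In particular, on this network the consistency cuts of Lyu and Huchette can improve at most the constant in the exponent, even together with the convex hulls of all groups of up to a small constant fraction of a layer.

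**Keywords:** Verification · Mixed-integer Programming · Branch-and-bound · Lower Bounds.

## 1 Introduction

Binarized neural networks restrict weights and activations to a few values in order to make inference cheap [17]. This discrete structure also makes them natural targets for exact verification by mixed-integer programming (MIP). Han and Gómez [15] and Lyu and Huchette [23] described the convex hull of a single neuron, the latter for binary activation ternary weight networks (BATWNs) with discrete inputs. Later work treats pairs of neurons [22] and inequalities derived layer by layer [19]. Lyu and Huchette found that their inequalities do little for the dual bound. Following Davarnia and Hooker [4], they used them instead as *consistency cuts*, which exclude infeasible partial assignments, and reported search trees that were 14–36% smaller on average. This raises the question of how much backtracking could be removed by richer cut families, or by another formulation altogether.

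The usual lower bounds do not answer this question. Bounds on branch-and-bound trees concern a fixed formulation [6, 18]. Bounds on extended formulations concern exact or approximate convex hulls [9, 21], or the number of integer variables needed to represent them [3]. A solver may have many integer variables, and consistency does not require an accurate relaxation. Bounds for all clause encodings are known for unit propagation and its bounded-width extensions [1, 14]. A linear relaxation that detects infeasibility without any branching is a monotone linear program in the sense of de Oliveira Oliveira and Pudlák [5] and Hrubeš [16], and Sheshadri [28] proves exponential bounds for circuits of such programs when the bit length of the data is charged. Our subject is the size of the search tree, with no restriction on coefficients. We know of no earlier bound on it that holds across formulations in this generality.

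### 1.1 Contribution

We prove the following for one family of two-layer networks with $k$ neurons and $k^{O(1)}$ binary inputs.

- **A lower bound on backtracking across formulations.** A formulation fixed before the input region, with at most $k^{ck}$ inequalities and $r\le k^{ck}$ binary variables, needs $k^{ck\log k/\log r}$ leaves on some region under variable branching. For polynomial $r$ this is $k^{\Omega(k)}$, although there are at most $2^k$ activation patterns.
- **Matching upper bounds for polynomial $r$.** The big-M formulation needs only $k^{O(k)}$ leaves, and $k^{O(k)}$ inequalities make branching unnecessary.
- **A limit on consistency cuts.** The $k^{\Omega(k)}$ bound holds when the solver has every valid inequality for every group of up to a small constant fraction of a layer. The cuts of [23] come from groups of size one.

The network encodes a lifted parity problem of the type used in [9, 12, 26], compressed by a detecting matrix as in [20]. The analysis uses the pseudo-density of Grigoriev [13], the structured rectangles of lifting theorems [8, 10, 11, 21], the rank method [25, 27], and the rescaling of Forster [7]. We combine these into an adversary that can pass through an arbitrary Farkas certificate. The measure that limits how long the adversary survives is charged for the number of possible fixings, and not for the number of inequalities.

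## 2 Formulations and search trees for BATWNs

A neuron of a BATWN computes $\operatorname{sign}(w\cdot x+w_0)$, where $w$ has entries in $\{-1,0,+1\}$ and $\operatorname{sign}(0)=+1$. We consider networks $\texttt{NN}:\{\pm1\}^n\to\{\pm1\}$ whose value $y$ is the output of the last neuron. Appending the logits $-y$ and $y$ gives a classifier of the form studied in [23].

A *fixing* sets one $\pm1$ variable to one of its values. A *query* is a set of fixings of inputs, that is, a box of binary inputs. It is *robust* if $\texttt{NN}=-1$ throughout the box.

**Definition 1.** A *formulation* is a polyhedron $Q$ whose coordinates include $x$ and $y$, together with $r$ designated *binary* coordinates that include the inputs. For each $x\in\{\pm1\}^n$, some point of $Q$ must have inputs $x$, output $y=\texttt{NN}(x)$, and all binary coordinates in $\{\pm1\}$. We write $s$ for the number of inequalities describing $Q$. Equations and continuous variables are not counted.

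**Definition 2.** A *search tree* is a binary tree in which each internal node branches on a binary coordinate. The fixings *in force* at a node are those of the query and those on the path from the root. The tree *certifies* the query if, at every leaf, no point of $Q$ with $y=+1$ satisfies the fixings in force.

This covers pruning by infeasibility and by bound. It also covers cuts separated during the search: if a family of cuts has an extended formulation, we include that formulation in $Q$. Logarithms are natural throughout.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $k$, some two-layer BATWN with $k$ neurons and $n\le k^{1/c}$ inputs has the following property. For every formulation with $s\le k^{ck}$ and $r\le k^{ck}$, there is a robust query for which every certifying search tree has at least*
$$k^{\,ck\log k/\log r}$$
*leaves.*

The theorem is a worst-case statement. It does not cover branching on general disjunctions, or cuts derived from the query and the entire relaxation, such as Gomory cuts and conflict clauses. We do not know whether the dependence on $r$ is necessary.

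### 2.1 The network

There is a constant $\gamma>0$ such that, for every large multiple $m$ of 3, some 3-regular graph $(V,E)$ with $|E|=m$ satisfies $|\delta(U)|\ge\gamma|U|$ whenever $|U|\le|V|/2$ [2]. Here $\delta(U)$ is the set of edges leaving $U$. Set
$$d=\lfloor\gamma|V|/20\rfloor,\qquad h_0=\lfloor d/40\rfloor,\qquad q=m^\Lambda,$$
where the integer constant $\Lambda\ge40$ is large enough that
$$q^d\ge m^{10m}.\tag{1}$$
Note that $d=\Theta(m)$ and $d\le m/10$. All estimates below assume that $m$ is sufficiently large.

A *labeling* is a vector $a\in[q]^E$. The network has an input $x_{v,b}$ for each $v\in V$ and $b\in[q]^{\delta(v)}$, so $n=|V|q^3$. Define $x(a)$ by setting $x_{v,b}=+1$ exactly when $b$ agrees with $a$ on $\delta(v)$.

**Proposition 1.** *There is a two-layer BATWN with $\Theta(m)$ neurons whose output is $+1$ exactly on the inputs $x(a)$.*

*Proof.* Let $\ell=4(\Lambda+2)m$. We first find $M\in\{\pm1\}^{\ell\times(E\times[q])}$ such that $M\zeta\ne0$ for every nonzero ternary vector $\zeta$ with at most $2m$ nonzero entries. Choose $M$ uniformly at random. A sum of $j$ random signs vanishes with probability at most $(j+1)^{-1/2}$, and concavity gives $\log(j+1)\ge\frac{j}{2m}\log m$ for $j\le2m$. The probability of failure is therefore at most
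$$\sum_{j=1}^{2m}(2mq)^j(j+1)^{-\ell/2}\le\sum_{j\ge1}(2/m)^j<1.$$

Write $u=(1+x)/2$. Orient each edge as $e=(v,v')$, and put
$$\Delta_{e,i}=\sum_{b:\,b_e=i}u_{v,b}-\sum_{b:\,b_e=i}u_{v',b}.$$
Partition $E$ greedily into five matchings $E_1,\dots,E_5$. With $M_{e,i}$ denoting a column of $M$, consider the equations
$$\sum_bu_{v,b}=1\quad\forall v\in V,\qquad\quad\sum_{e\in E_j}\sum_{i\in[q]}M_{e,i}\Delta_{e,i}=0\quad\forall j\in[5].\tag{2}$$
All coefficients are ternary, since a vertex meets at most one edge of each matching.

For binary $u$, the first family selects one $b$ at each vertex. Then $\Delta$ is ternary with at most $2m$ nonzero entries, so the second family holds exactly when $\Delta=0$. Thus the solutions of (2) correspond to the inputs $x(a)$.

Represent each equation $w\cdot u=t$ by the two neurons $\operatorname{sign}(\pm(w\cdot x+w\cdot\mathbf1-2t))$. Both equal $+1$ exactly when the equation holds. If these neurons are $y_1,\dots,y_{k-1}$, the output is $y=\operatorname{sign}(\sum_iy_i-(k-1))$. □

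By duplicating first-layer neurons, we obtain such a network for every large $k$, with $m=\Theta(k)$.

### 2.2 The queries

Fix signs $\varepsilon_v$ with $\prod_{v\in V}\varepsilon_v=-1$. An assignment $z\in\{\pm1\}^E$ *violates* $v$ if $\prod_{e\in\delta(v)}z_e\ne\varepsilon_v$. Every $z$ violates some vertex, because each edge has two ends.

A *signing* is an element $\sigma$ of $\Sigma=\{\pm1\}^{E\times[q]}$. Together with a labeling $a$, it gives the assignment $\sigma_a=(\sigma_{e,a_e})_{e\in E}$. The *query of $\sigma$* fixes
$$x_{v,b}=-1\quad\text{whenever}\quad\prod_{e\in\delta(v)}\sigma_{e,b_e}\ne\varepsilon_v.$$
If $x(a)$ satisfied these fixings, then $\sigma_a$ would violate no vertex. Hence the query is robust.

## 3 Analysis of the search tree

On any cube of $\pm1$ vectors, $\chi_S$ denotes the product of the coordinates in $S$.

### 3.1 Locally consistent assignments

Define
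$$\mu(z)=\sum_{U\subseteq V:\ |U|<|V|/2}\Big(\prod_{v\in U}\varepsilon_v\Big)\chi_{\delta(U)}(z).$$
The graph is connected, so the cuts in this sum are distinct. Thus the Fourier coefficients of $\mu$ lie in $\{-1,0,1\}$, and $|\mu|\le2^m$.

For a partial assignment $\tau$ to $|\tau|\le4d$ edges, let $\mu(\tau)=\mathbb E[\mu\mid\tau]$ be the average of $\mu$ over its completions. Call $\tau$ *live* if $\mu(\tau)\ne0$ and *dead* otherwise.

**Lemma 1.** *The following hold for partial assignments to at most $4d$ edges.*

*(a) $\mu(\tau)$ is a nonnegative integer. The empty assignment is live, and an assignment that violates a vertex is dead.*

*(b) Every extension of a dead assignment is dead. A live assignment has a live extension to every larger set of at most $4d$ edges.*

*(c) If $\tau$ is live, $|\tau|\le2d$, and $F$ is a set of unassigned edges, then $|\mathbb E[\mu\chi_F\mid\tau]|\le2^{|F|}\mu(\tau)$.*

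*(d) If $\tau$ is dead and $|\tau|\le2d$, then $\chi_E\,\mu\,\mathbb 1_\tau$ has degree at most $m-2d$. Here $\mathbb 1_\tau$ is the indicator of the completions of $\tau$.*

*Proof.* (a) Only the sets $U$ whose cut is fully assigned contribute to $\mu(\tau)$. By expansion they have size at most $|V|/5$, so they form a group under symmetric difference. The summand is a homomorphism from this group to $\{\pm1\}$. Its sum is therefore zero or the order of the group. The group is trivial for the empty assignment. If $\tau$ violates $v$, then $\{v\}$ is mapped to $-1$.

(b) The value $\mu(\tau)$ is the average of the nonnegative values at its extensions.

(c) If $|F|\le2d$, averaging over the extensions to $F$ gives the bound $\mu(\tau)$. Otherwise, note that the conditional expectation is a signed sum of $2^{|\tau|}\le2^{|F|}$ Fourier coefficients of $\mu$, and that $\mu(\tau)\ge1$.

(d) For any $F$ with $|F|\le2d$, the coefficient $\mathbb E[\mu\mathbb 1_\tau\chi_F]$ is a linear combination of values of $\mu$ at dead extensions of $\tau$, so it vanishes. Multiplication by $\chi_E$ replaces each set by its complement. □

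### 3.2 Two analytic estimates

We use Bonami's hypercontractive inequality [24, Chapter 9]. It states that every real function $f$ on a cube with the uniform measure satisfies
$$\sum_S(p-1)^{|S|}\,\mathbb E[f\chi_S]^2\le\|f\|_p^2\qquad\text{for }1<p\le2.$$

**Lemma 2.** *Let $\kappa\ge1$, and let $\nu$ be a probability distribution on $\Sigma$ with density at most $e^\kappa$ relative to the uniform one. For every function $g$ and every $j$,*
$$\sum_{|S|=j}\mathbb E_\nu[g\chi_S]^2\le e^2\kappa^j\,\mathbb E_\nu[g^2].$$

*Proof.* Let $\rho$ be the density, and apply the inequality to $f=\rho g$ with $p=1+1/\kappa$. We have $\|f\|_p^p=\mathbb E_\nu[\rho^{1/\kappa}|g|^p]\le e\,\mathbb E_\nu[g^2]^{p/2}$. □

Farkas multipliers may differ by arbitrary factors from one query to another. The next lemma, a crude form of Forster's rescaling [7], removes this difficulty. We write $\mathbb E_B$ for the uniform average over $B$.

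**Lemma 3.** *Let $\mathcal U$ be a space of real functions on a nonempty finite set $B$. Suppose that it contains the constants and has dimension at most $N$. Then there is $\omega:B\to\mathbb R_{\ge0}$, not identically zero, such that*
$$\max_B|\omega f|\le6N^2\,\mathbb E_B|\omega f|\qquad\forall f\in\mathcal U.$$

*Proof.* While some $f\in\mathcal U$ is nonzero at between $1$ and $|B|/(2N)$ of the remaining points, delete those points. Each deletion lowers the dimension of the restricted space, so a nonempty set $B^*$ remains.

Let $v_\sigma\in\mathbb R^p$, for $\sigma\in B^*$, list the values of a basis of the restricted space. These vectors are nonzero, and they still span $\mathbb R^p$ after the removal of at most $|B|/(2N)$ of them. We can therefore greedily select $\ell=\lfloor|B|/(2N^2)\rfloor+1$ disjoint bases.

For matrices $L$ of determinant one, put $\Psi(L)=\sum\log\|Lv_\sigma\|^2$, where the sum is over the $\ell p$ selected points. Hadamard's inequality bounds $\Psi$ from below. Choose $L$ within $\ell/3$ of the infimum. Set $\omega(\sigma)=1/\|Lv_\sigma\|$ on $B^*$ and $\omega=0$ elsewhere, and let $u_\sigma=\omega(\sigma)Lv_\sigma$.

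For a unit vector $g$, comparing $L$ with $2^{-1/p}(I+gg^T)L$ gives
$$\sum\log\big(1+3\langle g,u_\sigma\rangle^2\big)\ge2\ell\log2-\ell/3\ge\ell.$$
Hence $\sum\langle g,u_\sigma\rangle^2\ge\ell/3\ge|B|/(6N^2)$, while $|\langle g,u_\sigma\rangle|\le1$ on all of $B^*$. On $B^*$, every $\omega f$ is a multiple of such a function $\sigma\mapsto\langle g,u_\sigma\rangle$. □

### 3.3 Passing through a single linear program

Identify a labeling $a$ with the set $\{(e,a_e):e\in E\}$. A *partial labeling* is a subset of a labeling. A *pattern* $C$ is a partial labeling with a sign attached to each element.

A pattern prescribes some coordinates of a signing, and we write $\mathbb 1_C(\sigma)$ for the indicator that $\sigma$ agrees with it. It also induces a partial assignment to its edges. We call $C$ live or dead according to that assignment. A labeling *contains* $C$ if it contains the underlying partial labeling.

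**Definition 3.** A *state* $(C,A,B)$ consists of a live pattern $C$, a set $A$ of labelings containing $C$, and a set $B$ of signings agreeing with $C$, such that:

1. every partial labeling $S$ on edges unused by $C$ is contained in at most a $q^{-|S|/2}$ fraction of $A$;
2. the *weight* $\Phi=|A|\,q^{|C|/2-m}$ is at least $q^{-d/2}$;
3. $|B|\ge e^{-m^4}|\Sigma|$.

Since $|A|\le q^{m-|C|}$, the weight condition alone implies
$$|C|\le d\qquad\text{and}\qquad|A|\ge q^{m-d}.\tag{3}$$

A *rectangle* is a product $\hat A\times\hat B$ of a set of labelings and a set of signings. It is *active* if there are $a\in\hat A$ and a live $\tau$ with $|\tau|\le d$ such that every completion of $\tau$ equals $\sigma_a$ for some $\sigma\in\hat B$. Otherwise it is *null*. Empty rectangles are null, and so are subrectangles of null rectangles.

In the next proposition, the left side of (4) will come from the inequalities of $Q$ and the right side from the fixings. The loss in weight depends only on the number of terms on the right.

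**Proposition 2.** *Let $1\le h\le h_0$ be an integer, and let $(C,A,B)$ be a state of weight $\Phi\ge q^{10h-d/2}$ with $|B|\ge e^{m^2-m^4}|\Sigma|$. Take $A^\circ\subseteq A$ with $|A^\circ|\ge|A|/m$, and rectangles $R_i=A_i\times B_i\subseteq A^\circ\times B$ for $i\in[t]$. Suppose that, on $A^\circ\times B$,*
$$1+\sum_{j=1}^{t'}\alpha_j(a)\beta_j(\sigma)=K\sum_{i=1}^t\mathbb 1_{A_i}(a)\,\mathbb 1_{B_i}(\sigma),\tag{4}$$
*where $K$ is a constant, $\alpha_j,\beta_j\ge0$, $t\le q^h$, and $1+t+t'\le q^{h_0}$. Then there are an index $i$ and a state $(C',A',B')$ such that:*

*(a) $A'\times B'$ is an active subrectangle of $R_i$;*

*(b) $R_j\cap(A'\times B')$ is null for every $j<i$;*

*(c) the new weight is at least $q^{-10h}\Phi$, and $|B'|\ge e^{-m^2}|B|$.*

*Proof.* **Step 1: Rescaling.** Let $\mathcal B$ list the functions $1$, $\mathbb 1_{B_i}$ and $\beta_j$ on $B$. Give these three types the *budgets* $0$, $4h$ and $4h_0$, respectively.

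A pair $(\beta,P)$ is *admissible* if $\beta\in\mathcal B$ and the pattern $P$ extends $C$ by a number of elements that is at most the budget of $\beta$. Such a pattern has $|P|\le2d$. There are at most $(2mq+1)^j\le q^{2j}$ extensions by at most $j$ elements, so there are at most $N:=q^{9h_0}$ admissible pairs.

Apply Lemma 3 to the span of the functions $\beta\mathbb 1_P$ over admissible pairs, obtaining $\omega$. Call an admissible pair *occupied* if $\omega\beta\mathbb 1_P\not\equiv0$. In that case let $\nu_{\beta,P}$ be the probability distribution proportional to this function. Its density relative to the uniform distribution on $B$ is at most $6N^2$. Since $\log N=O(m\log m)$, its density on $\Sigma$ is at most $e^\kappa$, where $\kappa=2m^4$.

**Step 2: Splitting into nearly uniform pieces.** A nonempty partial labeling $S$ on edges unused by $P$ is *heavy* for an occupied pair $(\beta,P)$ if
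$$|\mathbb E_{\nu_{\beta,P}}\chi_S|>(5m)^{-|S|}.$$
By Lemma 2 with $g=1$, each such pair has at most $e^2(25m^2\kappa)^j\le(370m^6)^j$ heavy sets of size $j$.

Define the patterns *reachable for $\beta$* recursively. The pattern $C$ is reachable. If $P$ is reachable and $(\beta,P)$ is occupied, then every extension of $P$ by a heavy set, with any signs, is reachable. Counting compositions of $j$, signs, and heavy sets shows that at most $4^j(370m^6)^j\le m^{7j}$ reachable patterns extend $C$ by exactly $j$ elements.

Call $a\in A^\circ$ *good* if, for every $\beta$, it contains no reachable pattern that exceeds the budget of $\beta$. A type with budget $4h'$ has at most $q^{h'}$ members, and $m^7q^{-1/2}\le m^{-3}q^{-1/4}$. By condition 1 of Definition 3, the fraction of $A$ excluded by that type is at most
$$q^{h'}\sum_{j>4h'}(m^{-3}q^{-1/4})^j\le2m^{-3}.$$
There are thus at least $|A|/(2m)$ good labelings.

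For a good $a$ and each $\beta$, form a *splitting tree* of patterns with root $C$. If the current pair $(\beta,P)$ is occupied and has a heavy set $S\subseteq a$, split according to the signs on $S$. Otherwise stop. All pairs encountered are admissible, and the terminal patterns partition the signings that agree with $C$.

An *exit* of $a$ is a terminal pair $(\beta,P)$ that is occupied and has $P$ live. The pair $(1,C)$ is always an exit, because the budget of $1$ is zero.

Consider an exit, its distribution $\nu$, and the partial assignment $\tau$ of its pattern. For $F$ disjoint from the edges of $\tau$, the number $\theta_F=\mathbb E_\nu\chi_F(\sigma_a)$ satisfies $|\theta_F|\le(5m)^{-|F|}$, and $\theta_\emptyset=1$. Fourier inversion gives, for every completion $z$ of $\tau$,
$$\Pr_\nu[\sigma_a=z]=2^{|\tau|-m}\sum_F\theta_F\chi_F(z)\ge2^{-m}\big(2-e^{1/5}\big)\ge2^{-m-1}.\tag{5}$$
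Using Lemma 1(c), we also obtain
$$\mathbb E_\nu\,\mu(\sigma_a)=\sum_F\theta_F\,\mathbb E[\mu\chi_F\mid\tau]\ge\mu(\tau)\big(2-e^{2/5}\big)\ge\tfrac12.\tag{6}$$

**Step 3: Many labelings have an exit on the right side of (4).** Call a good labeling $a$ *blocked* if it has no exit $(\mathbb 1_{B_i},P)$ with $a\in A_i$. We show that at most $|A|/(4m)$ labelings are blocked.

In $L^2(B)$ with the uniform probability measure, define
$$W=\operatorname{span}\{\omega\beta\chi_S:\ \beta\in\mathcal B,\ S\text{ a partial labeling},\ |S|\le m-2d\}.$$
Then $\dim W\le q^{h_0}2^mq^{m-2d}$.

Fix a blocked $a$, and multiply (4) by $\omega(\sigma)\chi_a(\sigma)\mu(\sigma_a)$. Split every term along the terminal patterns of its splitting tree. Unoccupied pairs contribute zero. Dead patterns contribute elements of $W$, by Lemma 1(d). Since $a$ is blocked, the entire right side lies in $W$. It follows that
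$$g_a(\sigma):=\chi_a(\sigma)\,\mu(\sigma_a)\,f_a(\sigma)\in W,$$
where $f_a$ is a nonnegative combination of the functions $\omega\beta\mathbb 1_P$ at exits of $a$. The term $1$ in (4) ensures that $f_a\not\equiv0$.

Normalize so that $\mathbb E_Bf_a=1$. Then $f_a\le6N^2$, so $\|g_a\|^2\le6N^24^m$. By (6), $\langle g_a,\chi_a\rangle\ge1/2$. The orthogonal projection of $\chi_a$ onto $W$ therefore has squared norm at least $1/(24N^24^m)$.

On the other hand, apply Lemma 2 with $j=m$ and the uniform distribution on $B$ to each vector of an orthonormal basis of $W$. This shows that the squared norms of the projections, summed over all labelings, total at most $e^2\kappa^m\dim W$. The number of blocked labelings is thus at most
$$24e^2(16m^4)^m\,q^{19h_0+m-2d}\le178\,(16m^4)^m\,q^{-d/2}|A|\le178\,(16/m)^m|A|\le\frac{|A|}{4m}.$$
Here we used $19h_0\le d/2$, then (3), and then (1).

**Step 4: The new state.** At least $|A|/(4m)$ good labelings are not blocked. For each of them, take the least $i$ such that $a\in A_i$ and $a$ has an exit $(\mathbb 1_{B_i},P)$, and choose one such $P$. There are at most $q^hq^{8h}$ choices of $(i,P)$. Hence a set $A''$ of at least $q^{-10h}|A|$ labelings shares the same choice.

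Choose a possibly empty partial labeling $S$, on edges unused by $P$, that maximizes
$$|\{a\in A'':S\subseteq a\}|\,q^{|S|/2},$$
and let $A'=\{a\in A'':S\subseteq a\}$. Maximality gives condition 1 of Definition 3 on the remaining edges. It also gives
$$|A'|\,q^{(|P|+|S|)/2-m}\ge q^{-10h}\Phi\ge q^{-d/2}.$$
As in (3), $|P|+|S|\le d$. By Lemma 1(b), we may choose signs on $S$ that extend $P$ to a live pattern $C'$. Put
$$B'=\{\sigma\in B_i:\ \omega(\sigma)>0\text{ and }\sigma\text{ agrees with }C'\}.$$

Take any $a\in A'$ and apply (5) to its exit $(\mathbb 1_{B_i},P)$. Every completion of the assignment of $C'$ occurs as $\sigma_a$ with $\sigma\in B'$, which proves (a). The distribution of that exit gives $B'$ mass at least $2^{-m-1}$, so
$$|B'|\ge\frac{2^{-m-1}}{6N^2}|B|\ge e^{-m^2}|B|.$$
Thus $(C',A',B')$ is a state and (c) holds.

For (b), suppose that $R_j\cap(A'\times B')$ is active for some $j<i$, with witnesses $a$ and $\tau$. All signings in $B'$ agree with $C$, so $\tau$ extends the assignment of $C$. Descend the splitting tree of $a$ and $\mathbb 1_{B_j}$. At each split, extend the current assignment to the edges of the heavy set while keeping it live, and follow the corresponding child. At most $d+4h\le4d$ edges are assigned, so Lemma 1(b) permits this.

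The terminal pattern is live. Any completion of the final assignment equals $\sigma_a$ for some $\sigma\in B'\cap B_j$, and $\omega(\sigma)>0$. The terminal pair is therefore occupied, so it is an exit. Since $a\in A_j$, this contradicts the minimality of $i$. □

### 3.4 Passing through the entire tree

We now follow the search trees of many queries at once. Each application of Proposition 2 will reduce the bound on the remaining subtrees by a factor of $m$. A factor of two would yield only $2^{\Omega(k)}$ leaves.

*Proof of Theorem 1.* Suppose that $r,s\le m^{m/25}$. By (1) we have $q^{h_0}\ge m^{m/8}$, so
$$1+s+6r^3\le q^{h_0}.\tag{7}$$
Set $h=\lceil\log_q(3r^3)\rceil$ and $J=\lfloor d/(20h)\rfloor$. Then $h\le h_0$, and $h\le5\log_qr$ because $r\ge n\ge q$. Consequently
$$\frac{m\log m}{20\log r}\le\frac d{40h}\le J\le m\le r.\tag{8}$$

If the query of some signing has no certifying tree, there is nothing to prove. Otherwise choose a smallest certifying tree for each $\sigma$, and let $T$ be the largest number of leaves among them. No path in these trees branches twice on one variable, so their depth is at most $r$. We show that $T\ge m^J$.

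For each labeling, fix a point $\xi(a)\in Q$ as in Definition 1 for the input $x(a)$. It has $y=+1$.

**The invariant.** A *record* is a pair $(\varphi,\hat B)$ consisting of a fixing and a set of signings. It *covers $\varphi$ for $\sigma$* if $\sigma\in\hat B$. Its rectangle within $A\times B$ is
$$\{a\in A:\xi(a)\text{ violates }\varphi\}\times(\hat B\cap B).$$
For $j=0,\dots,J$, we construct:

1. a state $(C,A,B)$ of weight at least $q^{-10hj}$, with $|B|\ge e^{-jm^3}|\Sigma|$;
2. for each $\sigma\in B$, a node $v_\sigma$ of its tree whose subtree has at most $T/m^j$ leaves;
3. at most $r+2jr^2$ records with null rectangles that cover, for each $\sigma\in B$, every fixing in force at $v_\sigma$.

For $j=0$, take the empty pattern, all labelings, all signings, and the roots of the trees. For each input, record the fixing $x_{v,b}=-1$ together with the signings whose query imposes it. Throughout the rectangle of this record, $\sigma_a$ violates $v$. By Lemma 1(a) and (b), every live assignment to at most $d$ edges has a completion that does not violate $v$. The rectangle is therefore null.

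Now assume the invariant for some $j<J$.

**Choosing a path in each tree.** In the subtree at $v_\sigma$, call a node *large* if its own subtree has more than $T/m^{j+1}$ leaves. A *fork* is a node with two large children. Define the *skeleton* of a node recursively:

- at a fork, it has a root labeled by the branching variable, above the skeletons of the two children;
- at a node with one large child, it is the skeleton of that child;
- at a node with no large child, it is a single leaf.

The skeleton of $v_\sigma$ has at most $m$ leaves. Indeed, if it has more than one, they correspond to large nodes with disjoint subtrees. Listing labels in preorder shows that there are at most $(r+1)^{2m}=e^{O(m^2\log m)}$ possible skeletons. Replace $B$ by the signings with the most common skeleton.

Each $a\in A$ follows this common skeleton to a leaf, according to the binary coordinates of $\xi(a)$. Some leaf is reached by a set $A^\circ$ with $|A^\circ|\ge|A|/m$. For each $\sigma\in B$, let $\pi_\sigma$ be the path that starts at $v_\sigma$, passes through the node corresponding to that skeleton leaf, and continues to any leaf of the search tree.

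Every edge of $\pi_\sigma$ is of one of two kinds. If it leaves a fork, its fixing is satisfied by $\xi(a)$ for all $a\in A^\circ$. Otherwise, the child that the path does not take is not large.

**Farkas certificates.** For each position $p\in[r]$ and each of the $2r$ fixings $\varphi$, create the new record
$$\big(\varphi,\ \{\sigma\in B:\text{the }p\text{th edge of }\pi_\sigma\text{ imposes }\varphi\}\big).$$
List the old records first, followed by the new ones in order of increasing $p$. Let $R_i=A_i\times B_i$, for $i\in[t]$, be their rectangles within $A^\circ\times B$. By (8), $t\le r+2Jr^2\le3r^3\le q^h$. These records cover all fixings in force at the end of each $\pi_\sigma$.

At the end of $\pi_\sigma$, the system consisting of $Q$, the equation $y=1$, and the fixings in force is infeasible. Farkas' lemma expresses the constant $-1$ as a nonnegative combination of the slacks of the inequalities plus a linear combination of the residuals of the equations.

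Evaluate this identity at $\xi(a)$. The equations of $Q$ and the equation $y=1$ contribute zero. The residual of a fixing is a constant multiple of the indicator that $\xi(a)$ violates it. Assigning each fixing to a record that covers it, we obtain on $A^\circ\times B$
$$1+\sum_{l=1}^s\alpha_l(a)\beta_l(\sigma)=\sum_{i=1}^t\mathbb 1_{A_i}(a)\lambda_i(\sigma).$$
Here $\alpha_l(a)\ge0$ is a slack, $\beta_l(\sigma)\ge0$ is a multiplier, and $\lambda_i$ vanishes outside $B_i$.

Take $K\ge\max_{i,\sigma}\lambda_i(\sigma)$, and add $\sum_i\mathbb 1_{A_i}(a)\,(K\mathbb 1_{B_i}(\sigma)-\lambda_i(\sigma))$ to both sides. This gives (4) with $t'=s+t$. The size condition of Proposition 2 follows from (7), and its weight condition from $10h(j+1)\le d/2$. Its condition on $|B|$ holds because $(r+1)^{2m}e^{m^2}\le e^{m^3}$ and $j+1\le m$.

**Moving to smaller subtrees.** Proposition 2 supplies an index $i$ and a state $(C',A',B')$ that satisfies item 1 for $j+1$. Since $R_i$ contains an active rectangle, it does not belong to an old record. Let its position and fixing be $p$ and $\varphi$.

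The set $A'$ is nonempty, and $\xi(a)$ violates $\varphi$ for every $a\in A'$. Hence, for every $\sigma\in B'$, the $p$th edge of $\pi_\sigma$ does not leave a fork. Replace $v_\sigma$ by the child that this edge does not take. That child is not large, which gives item 2.

Keep the old records and the new records at positions below $p$. Their rectangles within $A'\times B'$ are null by Proposition 2(b). Add the record $(\bar\varphi,B')$, where $\bar\varphi$ is the opposite fixing. Its rectangle is empty. These records cover all fixings in force at the new nodes, and at most $2r(p-1)+1\le2r^2$ have been added. This gives item 3.

Every subtree has a leaf, so item 2 for $j=J$ and (8) yield
$$T\ge m^J\ge m^{\,m\log m/(20\log r)}.$$
Since $m=\Theta(k)$ and $n=m^{O(1)}$, the theorem follows for a sufficiently small $c$. □

## 4 Upper bounds and consequences

We finish by comparing Theorem 1 with two standard formulations and applying it to consistency cuts.

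The big-M formulation has a binary variable in $[-1,1]$ for each input and each neuron, and two further inequalities per neuron. We need only one of its properties: a neuron with value $+1$ in the relaxation has nonnegative preactivation.

**Proposition 3.** *In the big-M formulation of the network of Theorem 1, every robust query has a certifying tree with $k^{O(k)}$ leaves.*

*Proof.* A point of the relaxation with $y=+1$ has $y_i=+1$ throughout the first layer, so it satisfies (2). For each vertex $v$ in turn, branch on the variables $x_{v,b}$ until one is fixed to $+1$. The branch on which all are fixed to $-1$ contradicts (2) and becomes a leaf.

Once an input has been fixed to $+1$ at every vertex, (2) forces all other inputs to $-1$. A surviving point with $y=+1$ would then have inputs $x(a)$, contrary to robustness. The tree has at most $(q^3+1)^{|V|}=k^{O(k)}$ leaves. □

The second formulation is the usual one obtained from dynamic programming.

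**Proposition 4.** *Let $H\in\{-1,0,1\}^{g\times n}$, and let $f$ be any real vector-valued function on $\mathbb Z^g$. The convex hull of $\{(x,f(Hx)):x\in\{\pm1\}^n\}$ has an extended formulation with at most $2n(2n+1)^g$ inequalities.*

*Proof.* Form a layered digraph whose nodes at level $j$ are the possible sums $\sum_{i\le j}H_ix_i$, where $H_i$ is the $i$th column. Each node before level $n$ has two outgoing arcs, one for each value of the next input. The unit flows from level $0$ to level $n$ are exactly the convex combinations of paths. They are described by equations and one nonnegativity constraint per arc. Both $x$ and $f(Hx)$ are linear in the incidence vector of the path. □

Take $H$ to be the weight matrix of the first layer. This gives the convex hull of the graph of any layered BATWN with $k$ neurons and $k^{O(1)}$ binary inputs, using $k^{O(k)}$ inequalities. A query defines a face of that hull, so a robust query needs no branching. For the network of Theorem 1, the best tree size over formulations with polynomially many binary variables therefore stays at $k^{\Theta(k)}$ up to $k^{ck}$ inequalities, and falls to one by $k^{O(k)}$ inequalities.

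**Corollary 1.** *Consider the big-M formulation of the network of Theorem 1. At every node, allow any number of cuts. Each cut may be any linear inequality valid for the input–output graph of a group of at most $c^2k/2$ neurons in one layer, restricted by the fixings in force on that group's inputs and outputs. Some robust query still requires at least $k^{c^2k/2}$ leaves.*

*Proof.* Add the formulation of Proposition 4 for every such group. There are at most $2^k$ groups, so for large $k$ the total number of inequalities is at most
$$2^k\cdot2n(2n+1)^{c^2k/2}+O(n+k)\le k^{ck}.$$
Fixings define a face of each group's hull, and this face is the hull of the restricted graph. The enlarged formulation thus implies every permitted cut at the node where it is used. Apply Theorem 1 with $r=n+k\le k^{2/c}$. □

Groups of size one include the consistency cuts of [23], whether they are kept locally or in a global pool.

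Proposition 6 of [23] shows that the relaxation of a single neuron fixes its output as soon as a partial assignment of the inputs determines it. Call a formulation of a network *consistent* if its relaxation has the same property.

**Corollary 2.** *For the network of Theorem 1, the least number of inequalities in a consistent formulation is $k^{\Theta(k)}$. The same holds for an extended formulation of the convex hull of its graph.*

*Proof.* The convex hull is consistent, and Proposition 4 gives the upper bound. A consistent formulation certifies every robust query with one leaf. Designating only the inputs as binary, Theorem 1 then forces $s>k^{ck}$. □
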